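\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{introA}{Theorem \ref{thm:plane}}
\newtheorem*{introB}{Theorem \ref{thm:mid}}
\newtheorem*{introC}{Theorem \ref{thm:high}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{SHARP ROLLING BALL BOUNDS FOR\\ FLAT NORM MINIMIZERS}
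\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Sigma\subset\R^n$ be the set produced by the multiscale flat norm at scale $\lambda$ from a bounded set of finite perimeter. How large a ball can roll inside $\Sigma$, and how much of $\Sigma$ does a ball of radius $r$ miss? Alvarado, Krishnamoorthy, and Vixie base a random covering theorem in the plane on the estimate $\reach(\partial\Sigma)\ge 0.22/\lambda$.

We show that the best planar constant is $2\cos\theta_*-1=0.2694\ldots$, where $2\theta_*-\sin2\theta_*=\pi/4$, and we construct a minimizer that attains it. For $n\ge3$ the reach can vanish, and we determine the largest fraction of $\partial\Sigma$ that interior balls of radius $r$ can fail to touch when $\lambda r$ is small. For $3\le n\le7$ it is $\exp(-2/(\lambda r))$ up to a power of $\lambda r$. For $n\ge8$ it has order $(\lambda r)^7$. The largest volume lost by opening $\Sigma$ with such a ball, measured in units of $\Per(\Sigma)/\lambda$, is $\exp(-\Theta(1/(\lambda r)))$ in the first case and has order $(\lambda r)^8$ in the second.

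\medskip
\noindent{\bfseries keywords:} Flat norm, reach, morphological opening, calibrations, laminates.
\end{abstract}

\section{Introduction}

We study the balls contained in minimizers of
\begin{equation}\label{eq:energy}
\Sigma\longmapsto \Per(\Sigma)+\lambda\,|\Sigma\,\Delta\,E|,
\end{equation}
where $E\subset\R^n$ is a bounded set of finite perimeter. The minimum value is the multiscale flat norm of $\partial E$. We call a nonempty minimizer, for any such $E$, a \emph{$\lambda$-minimizer}.

Alvarado, Krishnamoorthy, and Vixie \cite{AKV} bound the probability that random balls cover a set by partitioning the set at a scale $\delta$ smaller than the reach of its complement. To treat a rough set $E\subset\R^2$, they replace it by a $\lambda$-minimizer, whose reach they bound below by approximately $0.2217/\lambda$. This step is the source of two restrictions in their theorem, namely $\delta<1/(5\lambda)$ and $n=2$. They also ask how the volume removed from a set by opening it with a ball of radius $r$ depends on $r$. We determine how far the reach estimate can be improved, in the constant and in the dimension, and we estimate that volume for $\lambda$-minimizers.

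For $x\in\partial\Sigma$, let $\tau(x)$ be the largest radius of an open ball in $\Sigma$ whose boundary contains $x$. The opening $\Sigma\circ\bfU(0,r)$ is the union of all open balls of radius $r$ in $\Sigma$. Define
\[
\cA_n(r)=\sup_\Sigma\frac{\cH^{n-1}(\{x\in\partial\Sigma:\tau(x)<r\})}{\Per(\Sigma)},
\qquad
\cV_n(r)=\sup_\Sigma\frac{|\Sigma\setminus(\Sigma\circ\bfU(0,r))|}{\Per(\Sigma)},
\]
where $\Sigma$ ranges over the $1$-minimizers in $\R^n$. By scaling, the corresponding suprema over $\lambda$-minimizers are $\cA_n(\lambda r)$ and $\lambda^{-1}\cV_n(\lambda r)$. There are three regimes, and we state the result for each here.

\begin{introA}
Let $\theta_*$ solve $2\theta_*-\sin2\theta_*=\pi/4$, and let $\kappa_*=2\cos\theta_*-1=0.2694\ldots$. Every $\lambda$-minimizer $\Sigma\subset\R^2$ satisfies
\[
\reach(\Sigma^c)\ge\reach(\partial\Sigma)\ge\kappa_*/\lambda,
\]
and for some $\Sigma$ both inequalities are equalities. The functions $\cA_2(r)$ and $\cV_2(r)$ vanish for $r\le\kappa_*$ and are positive for $r>\kappa_*$.
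\end{introA}

Thus the reach hypothesis of the partition lemma of \cite{AKV} holds for all planar $\lambda$-minimizers exactly when $\delta<\kappa_*/\lambda$. The extremal set is a dumbbell whose neck is the gap enclosed by four tangent disks of radius $1/\lambda$.

\begin{introB}
If $3\le n\le7$, there is $C=C(n)$ such that for $0<r<1/C$,
\[
C^{-1}r\,e^{-2/r}\le\cA_n(r)\le r^{-C}e^{-2/r},
\qquad
e^{-C/r}\le\cV_n(r)\le r^{-C}e^{-2/r}.
\]
A single $1$-minimizer gives both lower bounds for all such $r$.
\end{introB}

In these dimensions it follows that $\exp(a/(\lambda\tau))$ is integrable over the boundary of every $\lambda$-minimizer if and only if $a<2$ (Corollary~\ref{cor:int}). The critical value does not depend on $n$.

\begin{introC}
If $n\ge8$, there is $C=C(n)$ such that for $0<r<1/C$,
\[
C^{-1}r^7\le\cA_n(r)\le Cr^7,\qquad C^{-1}r^8\le\cV_n(r)\le Cr^8 .
\]
A single $1$-minimizer gives both lower bounds for all such $r$.
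\end{introC}

The examples in the last two theorems have $\reach(\Sigma^c)=0$. So the planar reach estimate fails, with any positive constant, in every dimension $n\ge3$.

\subsection{Related work}

Morgan and Vixie \cite{MV} identified \eqref{eq:energy} with the flat norm. Planar minimizers have $C^{1,1}$ boundaries with curvature at most $\lambda$ \cite{All}. Van Dyke and Vixie \cite{VV} showed that their reach can nevertheless be smaller than $1/\lambda$. Their examples include a dumbbell, and they compare each example with its opening by disks of radius $1/\lambda$. Alvarado and Vixie \cite{AV} obtained the constant $0.2217$, the best previous one that we know of, by cutting a thin neck along two segments. Our lower bound combines these two ideas. To show that it is attained, we build an explicit calibration.

For $n\ge3$ it is known that bounded variational mean curvature does not imply $C^{1,1}$ regularity; see Schmidt and Sch\"utt \cite[\S3.3]{SS} and the earlier example recalled there. The new content of Theorems~\ref{thm:mid} and~\ref{thm:high} is therefore the size of this failure.

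The linear counterpart of the exponent $2$ is known. It goes back to Burkholder's inequalities for transforms of bounded martingales \cite{Bur}. Martingale inequalities pass to second order Riesz transforms through the representation in \cite{BM,GMS}, and Os\k{e}kowski \cite{Os} obtained sharp logarithmic bounds for these operators. Our example uses a staircase laminate, in the manner of \cite{CFM,BSV}. We carry the exponent to the mean curvature equation and to $\tau$, which depends on the surface at all scales below $r$ as well as on its curvature.

For area minimizing hypersurfaces, Naber and Valtorta \cite{NV} proved that the regularity scale is below $r$ on a set of area $O(r^7)$, and they observed that the Simons cone shows this to be sharp. Their regularity scale requires a pointwise curvature bound, which $\lambda$-minimizers need not satisfy even where they are nearly flat. Theorem~\ref{thm:high} follows by combining their stratification theorem with our exponential estimate. Its example uses the vector field of De Philippis and Paolini \cite{DP}.

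\section{Background}

We write $d=n-1$. The open ball is $\bfU(x,r)$, and $\bfU(G,r)$ is the open $r$-neighborhood of a set $G$. Positive constants $c,C$ may change from line to line, and they depend only on $n$ unless we say otherwise.

\subsection{Reach and rolling balls}

The \emph{reach} of a closed set $A$ is the supremum of the $r$ such that each point of $\bfU(A,r)$ has a unique nearest point in $A$. For open $\Sigma$ we have $\reach(\Sigma^c)\ge\reach(\partial\Sigma)$. If $\reach(\Sigma^c)>r$, then $\Sigma=\Sigma\circ\bfU(0,r)$; see \cite[\S3]{AKV}. For a compact $C^1$ curve $\Gamma$, Federer's formula \cite[Theorem 4.18]{Fed} reads
\begin{equation}\label{eq:federer}
\reach(\Gamma)=\inf_{p\ne q\in\Gamma}\frac{|q-p|^2}{2\dist(q-p,T_p\Gamma)} .
\end{equation}
The quotient is the radius of the circle through $q$ that is tangent to $\Gamma$ at $p$.

We set $\tau(x)=0$ when no ball in $\Sigma$ touches $x$. For bounded open $\Sigma$, compactness shows that a positive value of $\tau$ is attained by a ball and that $\tau$ is upper semicontinuous.

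\subsection{Flat norm minimizers and calibrations}

A minimizer $\Sigma$ of \eqref{eq:energy} is bounded, as one sees by intersecting it with a ball containing $E$. By the triangle inequality it satisfies
\begin{equation}\label{eq:min}
\Per(\Sigma)\le\Per(F)+\lambda|F\Delta\Sigma|\qquad\text{for all }F .
\end{equation}
Conversely, \eqref{eq:min} says that $\Sigma$ minimizes \eqref{eq:energy} for $E=\Sigma$. So the $\lambda$-minimizers are the bounded sets of positive volume that satisfy \eqref{eq:min}. We always use the open representative whose boundary is the support of the perimeter measure, and we write $\nu$ for the outer normal. All of our examples are verified with the following standard criterion.

\begin{lemma}\label{lem:cal}
Let $\Sigma$ be bounded with finite perimeter. Let $z$ be a vector field on $\R^n$ with $|z|\le1$ and distributional divergence in $L^1_{\rm loc}$. Suppose that $\dv z\le\lambda$ a.e.\ in $\Sigma$, that $\dv z\ge-\lambda$ a.e.\ in $\Sigma^c$, and that $z$ is continuous and equal to $\nu$ at $\cH^d$-a.e.\ point of the reduced boundary. Then \eqref{eq:min} holds.
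\end{lemma}

\begin{proof}
It suffices to consider bounded $F$. Mollifying $z$ gives $\int_F\dv z\le\Per(F)$ and $\int_\Sigma\dv z=\Per(\Sigma)$. Hence
\[
\Per(\Sigma)-\Per(F)\le\int_{\Sigma\setminus F}\dv z-\int_{F\setminus\Sigma}\dv z\le\lambda|F\Delta\Sigma|.\qedhere
\]
\end{proof}

\subsection{Regularity of minimizers}

\begin{definition}
A point $x\in\partial\Sigma$ is {\bfseries $s$-regular} if, after a rigid motion taking $x$ to $0$, the set $\Sigma$ agrees in $\{|y|<s\}\times(-s,s)\subset\R^d\times\R$ with the region below the graph of a function $u$ such that
\[
u(0)=0,\qquad\nabla u(0)=0,\qquad|\nabla u(y)-\nabla u(y')|\le(|y-y'|/s)^{1/4}.
\]
It is {\bfseries regular} if it is $s$-regular for some $s>0$.
\end{definition}

An $s$-regular point is $s'$-regular for all $s'<s$. For a function $u$ we put $W=\sqrt{1+|\nabla u|^2}$ and $H_u=\dv(\nabla u/W)$. We use the following classical facts. See \cite[Chapters 17, 21, 26, 28]{Mag}, and \cite[Chapter 15]{Giu} for the last assertion of (R3).

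\begin{itemize}
\item[(R1)] If $\Sigma$ is a $\lambda$-minimizer, then $\Per(\Sigma)=\cH^d(\partial\Sigma)$, and $cs^d\le\cH^d(\partial\Sigma\cap\bfU(x,s))\le Cs^d$ for $x\in\partial\Sigma$ and $s\le1/\lambda$.
\item[(R2)] The varifold $\partial\Sigma$ has mean curvature at most $\lambda$ in absolute value. On a graph, $|H_u|\le\lambda$ in the sense of distributions.
\item[(R3)] Tangent cones minimize perimeter, and a point with a half-space as a tangent cone is regular. A nontrivial minimizing cone is a half-space if $n\le7$, if it is invariant under an $(n-7)$-dimensional space of translations, or if it contains a half-space.
\item[(R4)] Let $\Sigma_j$ be $1$-minimizers with $0\in\partial\Sigma_j$. A subsequence converges in $L^1_{\rm loc}$, with the boundaries converging as varifolds, to a set $\Sigma_\infty$ with $0\in\partial\Sigma_\infty$ to which (R3) applies. If $0$ is regular for $\Sigma_\infty$, then for some $s>0$ it is $s$-regular for all but finitely many terms of the subsequence.
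\end{itemize}

By (R3) and (R4), if $n\le7$ there is $s_0(n)\in(0,1]$ such that every boundary point of every $1$-minimizer is $s_0(n)$-regular. We also need a standard elliptic estimate.

\begin{lemma}\label{lem:bmo}
Let $u$ describe a $1$-minimizer at an $s_0$-regular point, where $s_0\le1$. Let $A_{x,\varrho}$ be the mean of $D^2u$ over $\bfU(x,\varrho)\subset\R^d$. There is $C=C(n,s_0)$ such that $\|u\|_{W^{2,4d}(\bfU(0,3s_0/4))}\le C$ and, for $|x|,\varrho\le s_0/8$ and $p\ge2$,
\begin{equation}\label{eq:bmo}
\Big(\varrho^{-d}\int_{\bfU(x,\varrho)}|D^2u-A_{x,\varrho}|^p\Big)^{1/p}\le Cp,
\qquad |A_{x,\varrho}|\le C\log(1/\varrho).
\end{equation}
\end{lemma}

\begin{proof}
Difference quotients give $u\in W^{2,2}_{\rm loc}$. Then $a:D^2u=WH_u$, where $a=I-\nabla u\otimes\nabla u/W^2$ is uniformly elliptic and of class $C^{0,1/4}$. The interior $L^p$ theory \cite[Theorem 9.11, Lemma 9.16]{GT} gives the first claim.

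Fix $|x|\le s_0/2$ and $\varrho\le s_0/4$. On $\bfU(x,\varrho)$, the function
\[
a(x):D^2u=WH_u+(a(x)-a):D^2u
\]
has root mean square at most $C+C\varrho^{1/4}\varrho^{-1/4}\|D^2u\|_{L^{4d}}\le C$. Subtracting its potential from $u$ leaves a solution of a homogeneous equation with constant coefficients. So the $L^2$ mean oscillation $o(\varrho)$ of $D^2u$ on $\bfU(x,\varrho)$ satisfies $o(\sigma\varrho)\le C\sigma\,o(\varrho)+C\sigma^{-d/2}$ for $0<\sigma<1/2$. Iterating with a small fixed $\sigma$ gives $o\le C$. The John--Nirenberg inequality gives the first bound in \eqref{eq:bmo}, and summing over dyadic radii gives the second.
\end{proof}

\begin{lemma}\label{lem:vol}
For $n\ge2$ and $r>0$ we have $\cV_n(r)\le re^r\cA_n(r)$.
\end{lemma}

\begin{proof}
Let $X\in\Sigma\setminus(\Sigma\circ\bfU(0,r))$. Let $y$ be a nearest point of $\partial\Sigma$, and put $t=|X-y|<r$. The ball $\bfU(X,t)\subset\Sigma$ touches $y$, so $y$ is regular by (R3). Thus $X=y-t\nu(y)$ and $t\le\tau(y)$. Also $\tau(y)<r$, since otherwise $X\in\bfU(y-r\nu(y),r)\subset\Sigma$.

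Over the regular set, the map $(y,t)\mapsto y-t\nu(y)$ is locally in $W^{1,4d}$. Since $4d>n$, the area formula applies \cite{MM}. The Jacobian is $\prod_i(1-tk_i(y))$, where the $k_i$ are the principal curvatures. For a.e.\ $y$ and all $t\le\tau(y)$, the factors are nonnegative and $\sum_ik_i\ge-1$. The Jacobian is therefore at most $(1+t/d)^d\le e^r$. Integrating over $t<r$ and $\{\tau<r\}$ proves the lemma.
\end{proof}

\section{The Thinnest Neck in the Plane}

\begin{theorem}\label{thm:plane}
Let $\theta_*$ solve $2\theta_*-\sin2\theta_*=\pi/4$, and let $\kappa_*=2\cos\theta_*-1$. Every $\lambda$-minimizer $\Sigma\subset\R^2$ satisfies $\reach(\Sigma^c)\ge\reach(\partial\Sigma)\ge\kappa_*/\lambda$, and for some $\Sigma$ both inequalities are equalities. The functions $\cA_2(r)$ and $\cV_2(r)$ vanish for $r\le\kappa_*$ and are positive for $r>\kappa_*$.
\end{theorem}

We take $\lambda=1$. The function $2\theta-\sin2\theta$ is increasing, and $\theta_*=0.8831\ldots$ lies in $(\pi/6,\pi/3)$.

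Both halves of the proof use the following configuration. For $\theta\in(\pi/6,\pi/3)$, place unit disks at $(\pm2\sin\theta,0)$ and $(0,\pm2\cos\theta)$. They have disjoint interiors, and consecutive disks touch at the points $(\pm\sin\theta,\pm\cos\theta)$. They enclose the open region
\[
N_\theta=\{(x,y):|x|<\sin\theta,\ |y|<h(x),\ |x|<b(y)\},
\]
where $h(x)=2\cos\theta-\sqrt{1-x^2}$ and $b(y)=2\sin\theta-\sqrt{1-y^2}$. The top and bottom arcs of $N_\theta$ each have length $2\theta$. The left and right arcs, which we call \emph{caps}, each have length $\pi-2\theta$. Removing four sectors from the rhombus spanned by the centers gives
\begin{equation}\label{eq:area}
|N_\theta|=4\sin2\theta-\pi .
\end{equation}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
If $\Sigma\subset\R^2$ is a $1$-minimizer, then $\reach(\partial\Sigma)\ge\kappa_*$.
\end{proposition}

\begin{proof}
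By (R2) and (R3), $\Gamma=\partial\Sigma$ is a compact embedded $C^{1,1}$ curve, possibly disconnected, with curvature at most $1$ in absolute value. Suppose that $\rho=\reach(\Gamma)<\kappa_*$.

{\bfseries Step 1. Finding a neck.}
The quotient in \eqref{eq:federer} has lower limit at least $1$ as $|p-q|\to0$. So the infimum is positive and is attained at some $p\ne q$. By \eqref{eq:federer}, no open disk of radius $\rho$ tangent to $\Gamma$ meets $\Gamma$.

Parametrize $\Gamma$ near $p=\gamma(0)$ by arclength. Let $o(s)$ be the center of the tangent disk of radius $\rho$ at $\gamma(s)$, on the side for which $|o(0)-q|=\rho$. Then $o'=(1-\rho k)\gamma'$ with $|k|\le1$. If $(q-o(0))\cdot\gamma'(0)\ne0$, then $|o(s)-q|<\rho$ for small $s$ of one sign, which is impossible. Thus $p$ and $q$ are antipodal. Since the disk misses $\Gamma$, it is tangent to $\Gamma$ at $q$ as well.

Choose coordinates with $p=(0,\rho)$ and $q=(0,-\rho)$. As \eqref{eq:min} is unchanged by taking complements, we may assume that $\bfU(0,\rho)\subset\Sigma$. By the curvature bound, the arcs of $\Gamma$ through $p$ and $q$ continue as graphs of functions $f$ and $g$ on $(-1,1)$, with
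\[
|f'(x)|,\ |g'(x)|\le|x|/\sqrt{1-x^2}.
\]
The set $\{f=g\}$ is closed, and it is open because $\Gamma$ is embedded. Hence $g<f$ throughout. Define $\theta\in(\theta_*,\pi/3)$ by $2\cos\theta=1+\rho$. Then $-h\le g<f\le h$.

{\bfseries Step 2. Cutting the neck.}
On $[0,\sin\theta]$, the function $x-b(f(x))$ starts negative and ends nonnegative. It is strictly increasing, because $|b'|\le\cot\theta$ on the range of $f$ and $|f'|<\tan\theta$ for $x<\sin\theta$. The same holds for $g$ and on the left side. So each graph meets each cap exactly once.

Let $S=N_\theta\cap\{g<y<f\}$. Let $\ell_+$ and $\ell_-$ be the lengths of the two graphs between the caps. Let $m_+$, $m$, and $m_-$ be the total lengths of the parts of the caps above, between, and below the graphs. Then $m_++m+m_-=2\pi-4\theta$.

The outer normals of $\Sigma$ and $S$ agree along both graphs. Therefore $1_\Sigma-1_S$ has total variation at most $\Per(\Sigma)-\ell_+-\ell_-+m$, even if other parts of $\Gamma$ enter $S$. By the coarea formula, the same number bounds $\Per(\Sigma\setminus S)$. Now \eqref{eq:min} gives
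\begin{equation}\label{eq:cut}
\ell_++\ell_-\le m+|N_\theta| .
\end{equation}

{\bfseries Step 3. Comparing with the circular arcs.}
The unit field $(-x,\sqrt{1-x^2})$ has divergence $-1$, and it is the outer normal of $N_\theta$ on the top arc. Its flux out of the part of $N_\theta$ above the graph of $f$ is nonpositive, so $2\theta\le\ell_++m_+$. In the same way $2\theta\le\ell_-+m_-$. With \eqref{eq:area} and \eqref{eq:cut}, this yields
\[
4\theta\le(2\pi-4\theta)+(4\sin2\theta-\pi).
\]
That is, $2\theta-\sin2\theta\le\pi/4$, which contradicts $\theta>\theta_*$.
\end{proof}

\subsection{The extremal dumbbell}

Now let $\theta=\theta_*$ and $N=N_\theta$. Draw the ray from $T=(\sin\theta,\cos\theta)$ in the direction $(\cos\theta,\sin\theta)$, together with its reflections in the axes. Each ray is tangent to two of the unit disks. The rays divide the exterior of $N$ into four convex regions. Each is a wedge whose tip has been rounded by one of the unit disks.

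In each wedge, let $D(t)$ be the inscribed disk of radius $t\ge1$. Its two points of tangency divide $\partial D(t)$ into a \emph{near arc}, which faces the tip, and a \emph{far arc}. The near arcs foliate the rounded wedge. Put $L=\operatorname{conv}(D(1)\cup D(2))$. The near arcs with $1<t<2$ foliate $L\setminus D(2)$, and the far arcs with $t>2$ foliate the part of the rounded wedge outside $L$.

Let $\Sigma_*$ be the interior of the union of $\overline N$ with the closed sets $L$ of the left and right wedges.

\begin{proposition}\label{prop:dumbbell}
The set $\Sigma_*$ is a $1$-minimizer.
\end{proposition}

\begin{proof}
We construct a field for Lemma~\ref{lem:cal}.

{\bfseries Step 1. The field outside $N$.}
In the top and bottom wedges, let $z$ be the inner unit normal of $D(t)$ along each near arc. In the left and right wedges, let $z$ be the outer unit normal of $D(t)$ along the near arcs with $t\le2$ and along the far arcs with $t\ge2$. In the two remaining disks $D(2)$, let $z(X)=(X-o)/2$, where $o$ is the center.

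The divergence of the unit normal to a foliation is the curvature of its leaves. So $\dv z=\pm1/t$ on the foliated parts, and $\dv z=1$ in the two disks. On each ray, the definitions from both sides give the unit normal pointing into the top or bottom wedge. Thus $z$ is continuous on $\R^2\setminus N$, and $z=\nu$ on $\partial\Sigma_*$. On $\partial N$, it is the outer normal of $N$ along the top and bottom arcs and the inner normal along the caps.

{\bfseries Step 2. A rolling field in one quadrant.}
Let $Q=N\cap\{x>0,\ y>0\}$. In counterclockwise order, its vertices are $0$, $a=(2\sin\theta-1,0)$, $T$, and $p=(0,\kappa_*)$. Use polar coordinates about the center $o=(0,2\cos\theta)$ of the top unit disk:
\[
X=o+s(\sin\omega,-\cos\omega).
\]
Then $\overline Q$ lies in the sector $1\le s\le2$, $0\le\omega\le\theta$. On this sector define
\[
\beta=\arccos\frac{s^2+3}{4s},\qquad
P(X)=o+2\big(\sin(\omega+\beta),-\cos(\omega+\beta)\big),\qquad
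z_1(X)=X-P(X).
\]
The law of cosines gives $|z_1|=1$. The radial component of $z_1$ is $s-2\cos\beta=(s^2-3)/(2s)$, and its angular component depends only on $s$. Hence $\dv z_1=1$.

Every $X\in\overline Q$ has distance at least $1$ from $(2\sin\theta,0)=o+2(\sin\theta,-\cos\theta)$. By the law of cosines again, $\omega+\beta\le\theta$, with equality on the cap. On the top arc, $\beta=0$. Consequently $z_1$ agrees with the field of Step 1 on both curved sides of $Q$. Moreover, $P\cdot e_1\ge0$ and $P\cdot e_2\le0$ on $\overline Q$, so
\begin{equation}\label{eq:signs}
z_1\cdot e_2\ge0\ \text{ on }[0,a],\qquad z_1\cdot e_1\le0\ \text{ on }[0,p].
\end{equation}

{\bfseries Step 3. Joining the quadrants.}
Write $z_1-X/2=(\partial_y\psi,-\partial_x\psi)$, with $\psi$ of class $C^1$ on the sector and $\psi(a)=0$. The counterclockwise derivative of $\psi$ along $\partial Q$ is $(z_1-X/2)\cdot\nu_Q$. Since $|X|\le1$ on $\overline Q$, this derivative is negative from $a$ to $T$ and positive from $T$ to $p$. The field $X/2$ has no flux through the axes, so its flux through the two arcs is $|Q|$. By \eqref{eq:area} and the choice of $\theta$,
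\[
\psi(p)=\theta-\Big(\frac\pi2-\theta\Big)-|Q|=2\theta-\sin2\theta-\frac\pi4=0 .
\]
Thus $\psi<0$ on the two arcs, except at $a$ and $p$. By \eqref{eq:signs}, $\psi\ge0$ on the two segments.

The function $\min(\psi,0)$ therefore vanishes on the segments. Extend it to a Lipschitz function $\tilde\psi$ on $N$ that is odd in each variable, and set
\[
z=X/2+(\partial_y\tilde\psi,-\partial_x\tilde\psi)\qquad\text{in }N .
\]
Then $\dv z=1$ in $N$. Almost everywhere, $z$ equals $X/2$ or a reflection of $z_1$, so $|z|\le1$. The full field is continuous near each point of $\partial N$ other than the four points on the axes. Isolated points carry no divergence for a bounded field. So $|\dv z|\le1$ in $\R^2$, and Lemma~\ref{lem:cal} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Proposition~\ref{prop:lower} gives the inequality. With \eqref{eq:federer} it gives $\tau\ge\kappa_*$, so $\cA_2(r)=0$ for $r\le\kappa_*$. Then $\cV_2(r)=0$ by Lemma~\ref{lem:vol}.

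Since $2\sin\theta_*-1>\kappa_*$, the origin has the two nearest points $(0,\pm\kappa_*)$ in $\Sigma_*^c$. Hence $\reach(\Sigma_*^c)\le\kappa_*$, and $\tau(p)=\kappa_*$ at $p=(0,\kappa_*)$. For $r>\kappa_*$, the union of the closures of the $r$-disks in $\Sigma_*$ is compact and omits $p$. It therefore omits a neighborhood of $p$, so $\cA_2(r)$ and $\cV_2(r)$ are positive.
\end{proof}

\section{Beyond the Plane}

In this section $n\ge3$. A bound on the mean curvature now permits large principal curvatures of opposite signs. For $n\le7$ they determine the decay rate of $\cA_n$.

\begin{theorem}\label{thm:mid}
If $3\le n\le7$, there is $C=C(n)$ such that for $0<r<1/C$,
\[
C^{-1}r\,e^{-2/r}\le\cA_n(r)\le r^{-C}e^{-2/r},
\qquad
e^{-C/r}\le\cV_n(r)\le r^{-C}e^{-2/r}.
\]
A single $1$-minimizer gives both lower bounds for all such $r$.
\end{theorem}

\subsection{An exponential bound on the regular set}

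Regard a cube $Q\subset\R^d$ as a torus. For a unit vector $e$, let $T_e$ and $S_e$ be the Fourier multipliers with symbols $(k\cdot e)^2/|k|^2$ and $2(k\cdot e)^2/|k|^2-1$, both taken to be $0$ at $k=0$. Thus $2T_ef=S_ef+f-f_Q$, where $f_Q$ is the mean of $f$. We recall the Calder\'on--Zygmund bound $\|T_e\|_{L^p\to L^p}\le Cp$ for $p\ge2$.

The next lemma is a form of Burkholder's exponential inequality \cite{Bur}, transferred as in \cite{BM,GMS}. We include the short proof because the constant matters.

\begin{lemma}\label{lem:burk}
If $f:Q\to[-1,1]$ is measurable and $0<a<1$, then $\int_Qe^{a|S_ef|}\le2|Q|/(1-a)$.
\end{lemma}

\begin{proof}
By approximation we may take $f$ smooth. Let $B_\sigma$ be Brownian motion on $Q$ with uniform initial distribution. Put $F_\sigma=e^{\sigma\Delta/2}f$ and $R=2e\otimes e-I$. For $0\le\sigma\le T$ consider the martingales
\[
X_\sigma=F_{T-\sigma}(B_\sigma),\qquad Y_\sigma=\int_0^\sigma R\nabla F_{T-v}(B_v)\cdot dB_v .
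\]
We have $|X|\le1$. Since $R$ is orthogonal, $X$ and $Y$ have the same quadratic variation.

The $C^2$ function $\phi(x)=(1-a|x|)e^{a|x|}$ satisfies $1-a\le\phi\le1$ and $\phi''+2a|\phi'|+a^2\phi=0$ on $[-1,1]$. By It\^o's formula, $\phi(X)e^{\pm aY}$ is a nonnegative supermartingale. Hence $\mathbb E\,e^{\pm aY_T}\le1/(1-a)$.

Testing against Fourier modes with It\^o's isometry shows that $f\mapsto\mathbb E[Y_T\mid B_T=\cdot\,]$ is the multiplier with symbol $(1-e^{-T|k|^2})(Rk\cdot k)/|k|^2$. So this conditional expectation tends to $S_ef$ in $L^2$ as $T\to\infty$. Jensen's inequality and Fatou's lemma finish the proof.
\end{proof}

\begin{proposition}\label{prop:exp}
Let $n\ge3$ and $0<s_0\le1$. There is $C_0=C_0(n,s_0)$ such that, for every $1$-minimizer $\Sigma$, every set $G$ of $s_0$-regular points, and $0<r<1/C_0$,
\[
\cH^d(G\cap\{\tau<r\})\le r^{-C_0}e^{-2/r}\,\cH^d(\partial\Sigma\cap\bfU(G,1)).
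\]
\end{proposition}

\begin{proof}
Here constants may depend on $s_0$. Put $t=1/r$, which we assume is large, and $s=t^{-3}$. By (R1), a maximal $s$-separated subset of $G$ has at most $Cs^{-d}\cH^d(\partial\Sigma\cap\bfU(G,1))$ points. So it suffices to show that, for the function $u$ at an $s_0$-regular point,
\begin{equation}\label{eq:goal}
\big|\{x\in\R^d:|x|<s,\ \tau(x,u(x))<r\}\big|\le s^d\,t^Ce^{-2t}.
\end{equation}

{\bfseries Step 1. From balls to averaged Hessians.}
Let $x$ belong to this set, and put $X=(x,u(x))$. The ball $\bfU(X-r\nu(X),r)$ meets $\Sigma$ but is not contained in it. So it contains a boundary point $Y=(x+h,u(x+h))$ with $0<|h|<2r$. The inequality $|Y-X|^2<-2r(Y-X)\cdot\nu(X)$ gives
\[
|u(x+h)-u(x)-\nabla u(x)\cdot h|>t|h|^2/2 .
\]
On the other hand, \eqref{eq:bmo} with $p=2d$ and Morrey's inequality give
\[
\big|u(x+h)-u(x)-\nabla u(x)\cdot h-\tfrac12A_{x,|h|}h\cdot h\big|\le C|h|^2 .
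\]
Hence the operator norm of $A_{x,|h|}$ exceeds $t-C$. By the second bound in \eqref{eq:bmo}, this forces $|h|<s$.

Fix a $1/(2t)$-net of the unit sphere with at most $Ct^{d-1}$ points. For every symmetric matrix $A$, some $e$ in the net has $|Ae\cdot e|\ge(1-1/t)\|A\|$. Let $M$ be the centered maximal operator over radii less than $s$. We conclude that
\begin{equation}\label{eq:max}
M(\partial_e^2u)(x)>t-C\qquad\text{for some $e$ in the net.}
\end{equation}

{\bfseries Step 2. Linearizing.}
Let $Q=(-4s,4s)^d$. On $Q$ we have $\Delta u=H_u+g$, where
\[
g=(W-1)H_u+W^{-2}D^2u\,\nabla u\cdot\nabla u,\qquad |g|\le|\nabla u|^2(1+|D^2u|).
\]
Since $\nabla u(0)=0$, the $W^{2,4d}$ bound gives $|\nabla u|^2\le Cs$ on $Q$. Using \eqref{eq:bmo} with $p=t$, we obtain
\begin{equation}\label{eq:g}
\|g\|_{L^t(Q)}\le Cst\,|Q|^{1/t}.
\end{equation}

Let $w$ be a periodic solution of $\Delta w=\Delta u-(\Delta u)_Q$. The entries of $D^2(u-w)$ are harmonic in $Q$. Their root mean square is at most $C\log t$, by \eqref{eq:bmo} and the inequality $\|D^2w\|_{L^2(Q)}\le\|\Delta u\|_{L^2(Q)}$. So they are bounded by $C\log t$ on $\bfU(0,2s)$. As $\partial_e^2w=T_eH_u+T_eg$ and $|H_u|\le1$, it follows that
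\[
M(\partial_e^2u)\le\tfrac12M(S_eH_u)+M(T_eg)+C\log t\qquad\text{on }\bfU(0,s).
\]

{\bfseries Step 3. Measuring the exceptional sets.}
By Step 2, \eqref{eq:max} implies that $M(T_eg)(x)>1$ or $M(S_eH_u)(x)>2t-C\log t$. The norm of $M$ on $L^t$ is bounded uniformly for $t\ge2$. So \eqref{eq:g} and Chebyshev's inequality bound the measure of the first set by
\[
(Cst^2)^t|Q|=(C/t)^t|Q|\le e^{-2t}|Q| .
\]
For the second set, take $a=1-1/t$. Jensen's inequality gives $\exp(aM(S_eH_u))\le M(\exp(a|S_eH_u|))$. By Lemma~\ref{lem:burk} and the weak type $(1,1)$ inequality, the measure of the second set is at most
\[
Ct\,|Q|\,e^{-a(2t-C\log t)}\le t^Ce^{-2t}|Q| .
\]
Summing over the net proves \eqref{eq:goal}.
\end{proof}

For $n\le7$ we may take $G=\partial\Sigma$ and $s_0=s_0(n)$. Together with Lemma~\ref{lem:vol}, this proves both upper bounds in Theorem~\ref{thm:mid}.

\subsection{A minimizer with the critical exponent}

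We first show that a small graph can be made part of a bounded minimizer without increasing $\lambda$. Any fixed increase would change the exponent.

\begin{lemma}\label{lem:graft}
Let $u\in C^1_c((-1,1)^d)$ with $|u|\le1/2$. Suppose that the distribution $H_u$ is a function and that
\begin{equation}\label{eq:adm}
|H_u|+|\nabla u|^2\le1\quad\text{a.e.}
\end{equation}
Then there is a $1$-minimizer that agrees in $(-1,1)^n$ with the region below the graph of $u$.
\end{lemma}

\begin{proof}
Let $K=[-1,1]^d\times\{-n-1\}$, and let $\xi$ be the nearest point map onto $K$. Put
\[
\Sigma_0=\bfU(K,n+1),\qquad z_0(X)=\frac{X-\xi(X)}{\max(n,|X-\xi(X)|)} .
\]
We have $0\le D\xi\le I$ a.e., and $0\le\Delta\dist(\cdot,K)\le d/\dist(\cdot,K)$ off $K$. Hence $0\le\dv z_0\le1$. Also $z_0=\nu$ on $\partial\Sigma_0$. In the cube $(-1,1)^n$ we have $z_0=e_n$ and $\Sigma_0=\{x_n<0\}$.

Inside this cube, replace $\Sigma_0$ by $\{x_n<u\}$ and replace $z_0$ by
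\[
z=(1-\zeta(x_n))\,e_n+\zeta(x_n)\,\frac{(-\nabla u,1)}{W},\qquad\zeta(x_n)=\min(1,2-2|x_n|).
\]
The new field is continuous, has length at most $1$, and is the outer normal of the new set along its boundary. In the cube,
\[
|\dv z|=|-\zeta H_u+\zeta'(W^{-1}-1)|\le|H_u|+|\nabla u|^2\le1 .
\]
Now apply Lemma~\ref{lem:cal}.
\end{proof}

\begin{lemma}\label{lem:lam}
Let $\Omega\subset\R^d$ be bounded and open, and let $m\ge4$ be an integer. There is $u\in C_c^\infty(\Omega)$ satisfying \eqref{eq:adm} and $\|u\|_{C^1}\le2^{-m}$ with the following property. For each integer $4\le k\le m$, the normal curvature
\[
-\partial_1^2u\big/\big((1+(\partial_1u)^2)W\big)
\]
exceeds $k-2$ on a set of measure at least $e^{-2k-5}|\Omega|$.
\end{lemma}

\begin{proof}
We recall the basic lamination step. Suppose that a smooth function has constant Hessian $A$ on a bounded open set $\Omega'$. Suppose also that $A=pB+(1-p)B'$, where $0<p<1$, $B=A+\alpha\,e\otimes e$, and $B'=A+\alpha'e\otimes e$. Let $\eta>0$.

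Choose a smooth $1$-periodic function $w$ such that $w''$ takes values between $\alpha$ and $\alpha'$ and equals $\alpha$ on an interval of length close to $p$. Choose a cutoff $0\le\zeta\le1$ in $C_c^\infty(\Omega')$ that equals $1$ on an open set of nearly full measure. Add $\zeta(x)J^{-2}w(Jx\cdot e)$ to the function. For large $J$, this has the following effects:
\begin{itemize}
\item the function changes by less than $\eta$ in $C^1$;
\item its Hessian on $\Omega'$ lies within $\eta$ of the segment $[B,B']$;
\item its Hessian equals $B$ on an open set of measure at least $(1-\eta)p|\Omega'|$.
\end{itemize}

Put $\eps=1/m$ and $E_i=e_i\otimes e_i$. Define $A_j=j\eps(E_2-E_1)$ and $B_j=A_j-\eps E_1$. Then
\begin{align*}
A_j&=(1-\eps)B_j+\eps\big(A_j+(1-\eps)E_1\big),\\
B_j&=\frac{1-2\eps}{1-\eps}A_{j+1}+\frac{\eps}{1-\eps}\big(B_j-(1-2\eps)E_2\big).
\end{align*}
Start with $u=0$ on $\Omega^0=\Omega$. For $j=0,\dots,m^2-1$, apply these two splittings in turn, each on the open set produced by the preceding step. This gives nested open sets $\Omega^j$, on which the Hessian equals $A_j$ after $j$ rounds, with
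\[
|\Omega^j|\ge(1-\eta)^{2j}(1-2\eps)^j|\Omega| .
\]

At each point, the final Hessian lies within $\eta$ of the last segment used there. All of these segments consist of matrices with trace in $[-1+\eps,1-\eps]$ and operator norm at most $m+1$. Also $\|u\|_{C^1}\le2m^2\eta$, and $|H_u|\le|\Delta u|+\|D^2u\|\,|\nabla u|^2$. So \eqref{eq:adm} and the $C^1$ bound hold when $\eta$ is small in terms of $m$.

On the segments with index $j\ge km$, the $(1,1)$ entry is at most $-k+1-\eps$. Thus, for small $\eta$, we have $-\partial_1^2u\ge k-1$ on $\Omega^{km}$, and the normal curvature exceeds $k-2$ there. Finally, $\log(1-2\eps)\ge-2\eps-4\eps^2$ gives $(1-2\eps)^{km}\ge e^{-2k-4}$. We choose $\eta$ so that also $(1-\eta)^{2m^2}\ge1/e$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:mid}]
Let $\chi\in C_c^\infty(\bfU(0,1/2))$ equal $1$ near the origin of $\R^d$, and consider the classical function
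\[
u_0(x)=c_0\,\chi(x)(x_1^2-x_2^2)\log|x| .
\]
Both $\Delta u_0$ and $|\nabla u_0|^2|D^2u_0|$ are bounded. For small $c_0>0$, the function $u_0$ therefore satisfies \eqref{eq:adm} and $|\nabla u_0|\le1/4$.

Choose disjoint open sets $\Omega_m$, $m\ge4$, with $|\Omega_m|\ge cm^{-2}$, inside a fixed compact subset of $(-1,1)^d\setminus\overline{\bfU(0,1/2)}$. Let $u_m$ be given by Lemma~\ref{lem:lam} on $\Omega_m$, and put $u=u_0+\sum_{m\ge4}u_m$. The series converges in $C^1$ and its terms have disjoint supports. Hence $H_u=H_{u_0}+\sum H_{u_m}$ as distributions, and $u$ satisfies \eqref{eq:adm}. Let $\Sigma$ be the minimizer given by Lemma~\ref{lem:graft}.

{\bfseries Boundary measure.}
For small $r$, put $k=\lceil1/r\rceil+2$. A normal curvature greater than $k-2$ forces $\tau<r$. Therefore
\begin{equation}\label{eq:lowA}
\cH^d(\{\tau<r\})\ge e^{-2k-5}\sum_{m\ge k}|\Omega_m|\ge c\,r\,e^{-2/r}.
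\end{equation}

{\bfseries Volume.}
Put $\ell=\exp(-6/(c_0r))$ and $b=c_0\ell^2\log(1/\ell)=6\ell^2/r$. For small $r$ we have $b\le\ell\le r$, and the points $P_\pm=(\pm\ell e_1,-b)$ lie on $\partial\Sigma$.

Suppose that a ball $\bfU(Z,r)\subset\Sigma$ meets $\bfU(0,\ell^2)$, and write $Z=(Z',Z_n)$. Then $|Z|<r+\ell^2\le2r$. The top of the ball is not above the graph, so $Z_n+r\le u_0(Z')\le r/2$. Consequently
\[
\tfrac12\big(|Z-P_+|^2+|Z-P_-|^2\big)=|Z|^2+\ell^2+b^2+2bZ_n\le r^2+5\ell^2-br<r^2 .
\]
So the ball contains $P_+$ or $P_-$, which is impossible. The opening therefore misses $\Sigma\cap\bfU(0,\ell^2)$. This set has volume at least $c\ell^{2n}\ge e^{-C/r}$.
\end{proof}

\begin{corollary}\label{cor:int}
Let $3\le n\le7$. If $0<a<2$, every $\lambda$-minimizer satisfies
\[
\int_{\partial\Sigma}\exp\Big(\frac{a}{\lambda\tau}\Big)\,d\cH^{n-1}\le C(n,a)\Per(\Sigma).
\]
For some $\lambda$-minimizer, the integral is infinite when $a=2$.
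\end{corollary}

\begin{proof}
Take $\lambda=1$. The integral equals $\Per(\Sigma)+\int_0^\infty ae^{at}\,\cH^d(\{\tau<1/t\})\,dt$. For $a<2$ we use the upper bound on $\cA_n$. For $a=2$, the integrand is at least $c/t$ for large $t$, by \eqref{eq:lowA}.
\end{proof}

\subsection{Singular minimizers in dimensions $n\ge8$}

\begin{theorem}\label{thm:high}
If $n\ge8$, there is $C=C(n)$ such that for $0<r<1/C$,
\[
C^{-1}r^7\le\cA_n(r)\le Cr^7,\qquad C^{-1}r^8\le\cV_n(r)\le Cr^8 .
\]
A single $1$-minimizer gives both lower bounds for all such $r$.
\end{theorem}

We use the following result of Naber and Valtorta. Given an integral varifold $I$, call a ball centered on its support \emph{$(k,\eps)$-symmetric} if, after rescaling it to the unit ball, $I$ is within $\eps$ there of an integral cone that is invariant under a $k$-dimensional space of translations. Distance is measured in a metric for varifold convergence. Let $S^k_{\eps,s}$ be the set of points $x$ of the support such that $\bfU(x,\sigma)$ is $(k+1,\eps)$-symmetric for no $\sigma\in[s,1)$.

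\noindent\cite[{\bfseries Theorem 1.3}]{NV}. \emph{If the mean curvature of $I$ is bounded by $1$ and its mass in $\bfU(p,2)\subset\R^n$ is at most $\Lambda$, then}
\[
\big|\bfU\big(S^k_{\eps,s}\cap\bfU(p,1),s\big)\cap\bfU(p,1)\big|\le C(n,\Lambda,\eps)\,s^{n-k}.
\]

The next lemma follows from this by the argument used in \cite{NV} for area minimizers.

\begin{lemma}\label{lem:NV}
Let $n\ge8$, let $\Sigma$ be a $1$-minimizer, and let $Z_s$ be the set of boundary points that are not $s$-regular. Then $\cH^d(\partial\Sigma\cap\bfU(Z_s,s))\le Cs^7\Per(\Sigma)$ for $0<s\le1$.
\end{lemma}

\begin{proof}
We claim that there is $\eps=\eps(n)>0$ such that, if $0\in\partial\Sigma$ and $\bfU(0,1)$ is $(n-7,\eps)$-symmetric, then $0$ is $\eps$-regular. Otherwise, take counterexamples with $\eps_j\to0$ and pass to a limit by (R4). In $\bfU(0,1)$, the limiting boundary is a cone invariant under an $(n-7)$-dimensional space of translations. It is regular at $0$ by (R3), which contradicts the last part of (R4).

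A dilation of a $1$-minimizer by a factor $1/\sigma\ge1$ is again a $1$-minimizer. So the claim gives $Z_s\subset S^{n-8}_{\eps,s/\eps}$ for $s<\eps/2$. By (R1), at most $C\Per(\Sigma)$ balls of radius $1/2$ cover $\partial\Sigma$, and the mass in any ball of radius $2$ is at most $C$. By (R2) the quoted theorem applies, and it gives $|\bfU(Z_s,s)|\le Cs^8\Per(\Sigma)$.

A maximal $s$-separated subset of $Z_s$ thus has at most $Cs^{8-n}\Per(\Sigma)$ points. The upper bound in (R1) now proves the lemma for $s<\eps/2$. For larger $s$ it is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
{\bfseries Step 1. Upper bounds.}
Let $C_0=C_0(n,1)$, and let $s_*$ be the smallest power of $2$ greater than $C_0r$. For dyadic $s\in[s_*,1/2]$, the points of $G_s=Z_{2s}\setminus Z_s$ become $1$-regular after dilation by $1/s$. Proposition~\ref{prop:exp}, applied with radius $r/s$, and Lemma~\ref{lem:NV} give
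\[
\cH^d(G_s\cap\{\tau<r\})\le Ce^{-s/r}\,\cH^d(\partial\Sigma\cap\bfU(G_s,s))\le Cs^7e^{-s/r}\Per(\Sigma).
\]
The sum over dyadic $s$ is at most $Cr^7\Per(\Sigma)$. The remaining points lie in $Z_{s_*}$ or in $\partial\Sigma\setminus Z_1$. The first set has measure at most $Cr^7\Per(\Sigma)$ by Lemma~\ref{lem:NV}. The second contributes at most $Ce^{-1/r}\Per(\Sigma)$ by Proposition~\ref{prop:exp}. Hence $\cA_n(r)\le Cr^7$, and Lemma~\ref{lem:vol} gives $\cV_n(r)\le Cr^8$.

{\bfseries Step 2. Closing up the Simons cone.}
For $Y=(x,y)\in\R^4\times\R^4$, put
\[
f(Y)=|x|^4-|y|^4+(|Y|^2-1)_+^4 .
\]
The set $\{f\le0\}$ lies in $\bfU(0,2)$. We have $\nabla f\ne0$ for $0<|Y|\le1$. Where $f=0$ and $|Y|>1$,
\[
Y\cdot\nabla f=4(|Y|^2-1)^3(|Y|^2+1)>0 .
\]
We may therefore choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ near $\{f=0\}\cup\overline{\bfU(0,1)}$ and is supported in $\bfU(0,3)\cap(\{\nabla f\ne0\}\cup\{0\})$. Let $v=\zeta\nabla f/|\nabla f|$. Then $|Dv|\le C/|Y|$. In the unit ball, a direct computation as in \cite{DP} gives
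\[
\dv v=\frac{3(|x|^4-|y|^4)(|x|^2-|y|^2)^2}{(|x|^6+|y|^6)^{3/2}},
\]
which has the sign of $f$.

Write $\R^n=\R^7\times\R^{n-7}$, and define
\[
\Pi(X',w)=(X',|w|-4)\in\R^8,\qquad\Sigma=\{f\circ\Pi<0\},\qquad z=(D\Pi)^{T}(v\circ\Pi).
\]
The set $\Sigma$ is bounded, and $|w|>1$ on the support of $z$. The rows of $D\Pi$ are orthonormal. So $|z|\le1$, and $z=\nu$ on $\partial\Sigma$ away from the $(n-8)$-sphere $\Pi^{-1}(0)$. Moreover, $z\in W^{1,1}$ and
\[
\dv z=(\dv v)\circ\Pi+\frac{n-8}{|w|}\,(v\cdot e_8)\circ\Pi .
\]
This is bounded above in $\Sigma$ and bounded below in $\Sigma^c$. By Lemma~\ref{lem:cal}, $\Sigma$ is a $\lambda$-minimizer for some $\lambda=\lambda(n)$.

{\bfseries Step 3. Lower bounds.}
Let $r<1/3$, and suppose that a ball $\bfU(Z,r)\subset\Sigma$ meets the open tube $\{|\Pi|<r/4\}$. Then $|\Pi(Z)|<5r/4$. The image of the ball under $\Pi$ is $\bfU(\Pi(Z),r)$. It lies in $\{f<0\}\cap\bfU(0,1)$, and hence in the cone $\{|x|<|y|\}$. A point $Y$ of this cone is within $|Y|/\sqrt2$ of its boundary. So $|\Pi(Z)|\ge\sqrt2\,r$, a contradiction.

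Thus the opening misses the tube, and $\tau<r$ at every boundary point in the tube. By homogeneity of the cone, the tube contains boundary measure at least $cr^7$ and a part of $\Sigma$ of volume at least $cr^8$. Dilating $\Sigma$ by $\lambda(n)$ gives the required $1$-minimizer.
\end{proof}

\section{Discussion}

Our examples limit what can be obtained from the reach hypothesis in \cite{AKV}. They do not show that the covering estimates themselves fail, since a set of zero reach may still have a good partition. Theorems~\ref{thm:mid} and~\ref{thm:high} give the volume that must be discarded, in the worst case, to turn a minimizer into a union of balls of radius $r$.

Two questions remain for $3\le n\le7$. The first is the power of $r$ that multiplies $e^{-2/r}$ in $\cA_n(r)$. The second is whether $r\log(1/\cV_n(r))$ converges as $r\to0$, and to what; we have shown only that its limit points lie in $[2,C(n)]$. The laminates that are extremal for boundary measure oscillate at very fine scales, and we used a different construction for the volume. An exact volume exponent would have to balance the area on which the curvature is large against the scale at which it becomes large.

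\end{document}
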